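# A TAIL DICHOTOMY FOR THE EFFICIENT SIMULATION OF LARGE DEVIATIONS OF OVERLAPPING SUMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X_1,\dots,X_n$ be iid with distribution $F$. To each of $m$ possibly overlapping time windows attach a threshold and a sum-like statistic, such as a sum with weights in $[1,w]$. We study the probability that at least $z$ of the statistics exceed their thresholds. Suppose that $F$ is nondegenerate and that its negative part has a finite second moment. We show that this probability can be estimated with bounded relative error, at a cost polynomial in $n$, $m$ and $w$ and uniform in the thresholds, if and only if the right tail of $F$ is dominatedly varying. Cost is counted in real operations and queries to the statistics. The algorithm uses no asymptotic approximation and allows any number of big jumps. For ordinary sums of normal, exponential, Weibull or lognormal increments, approximation within a factor of two is NP-hard.

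## 1 INTRODUCTION

Our subject is the cost of estimating the probability that many overlapping partial sums of a random walk are large together. Let $X_1,\dots,X_n$ be iid with distribution $F$, and put $S_j=X_1+\dots+X_j$. For the single probability $P(S_n>b)$, light tails are handled by exponential tilting, and heavy tails have long been regarded as the harder case (Asmussen, Binswanger, and Højgaard 2000). Blanchet and Liu (2006) obtained a strongly efficient estimator for regularly varying increments with a smooth density, uniformly over $b\ge cn^{1/2+\varepsilon}$. They built it from an asymptotic approximation to the zero-variance change of measure, and suggested that the principle extends to many other systems, with light or heavy tails. We ask how far efficient simulation extends, by any method, when the event involves the whole path, and how the answer depends on the tail.

We consider probabilities of the form

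$$p=P\Big(\sum_{r=1}^m\varphi_r\big(s_r(X_{I_r})\big)\ge z\Big).\tag{1}$$

The $I_r$ are arbitrary time windows, and the $\varphi_r$ are nondecreasing. Each $s_r$ is *sum-like*: its slope in every increment of its window lies in $[1,w]$. If every $\varphi_r$ is the indicator of exceeding a threshold, we call the functional a *count*. Examples of (1) include:

- the time that a moving sum spends above a level, and the cost it accumulates there;
- the same quantities for the long-memory filter $\sum_{i\le t}(t-i+1)^{-d}X_i$, $d>0$, after rescaling by $w=n^d$;
- the trend statistic $\sum_{i<j}\mathbf 1\{S_j>S_i\}$.

In general these have no Markov description of bounded dimension, and the number of big jumps behind the event can grow with $n$. Our results are the following.

1. If the right tail is dominatedly varying (for instance, regularly varying) and $EX^-<\infty$, every count has an unbiased estimator with variance at most $p^2$. Its cost is polynomial in $n,m,w$ and does not depend on the thresholds. For general $\varphi_r$ and a chosen floor $p_*>0$, the variance is at most $\max(p,p_*)^2$ and the cost is also polynomial in $\log(1/p_*)$ (Theorem 1).
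2. For every other nondegenerate $F$ with $E(X^-)^2<\infty$, some counts require $\exp(cn^{1/4})$ queries to the statistics (Theorem 2). This lower bound is unconditional.
3. For centered, regularly varying increments of index $\alpha>2$ with slightly more than two absolute moments, some counts require $n^{c(\alpha-2)}$ queries (Theorem 3). Our algorithm has cost exponent $O(\alpha)$, so the order of the exponent is optimal as $\alpha\to\infty$.
4. For counts of ordinary sums, approximation within a factor of two is NP-hard under a growth condition that covers the normal, exponential, Weibull and lognormal laws (Theorem 4).

For these events the usual ranking of tails is therefore reversed, and power tails are the tractable ones. Under a power tail it is cheap to enlarge a jump until it outweighs everything nearby, and this separates the parts of a path. Under any other tail, increments or blocks of increments can be pinned near a chosen size, and the windows then act as exact combinatorial constraints. These are results about complexity. The polynomial in item 1 has high degree, and for a single sum the earlier algorithms are much faster.

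The single-sum problem was developed further by Blanchet and Liu (2008) and by Murthy, Juneja, and Blanchet (2014). The closest work on path events is that of Chen et al. (2019). They give a simple, strongly efficient sampler for a fixed set of scaled paths that requires a fixed number $l$ of jumps and is bounded away from paths with fewer jumps. Wang and Rhee (2023) treat Lévy processes of infinite activity. Their sets need not be monotone, but the guarantees are not uniform in the set or in $l$. Approximate counting gives polynomial algorithms for a single sum of independent discrete variables (Li and Shi 2014) and for a fixed number of knapsack constraints (Dyer 2003; Gopalan et al. 2011). To our knowledge, no earlier method covers (1) with $m$ unrestricted, and the dichotomy in items 1 and 2 is new.

Our method has three parts. We first split a path recursively at its largest increment. This gives the Cartesian tree of Vuillemin (1980), and it iterates the device by which Asmussen and Kroese (2006) integrate out the largest summand. Next we keep a weighted sample for every window and build it from the samples for shorter windows, as in divide-and-conquer sequential Monte Carlo (Lindsten et al. 2017). The geometric stratification that we use comes from knapsack counting. Finally we bound the variance by summing over shared subtrees. Related expansions appear in Cérou, Del Moral, and Guyader (2011) and, closest to ours, in the algorithm of Meel and de Colnet (2026) for context-free grammars. In a grammar one subtree can be exchanged for another at no cost. Here an exchange disturbs every window that crosses it, and the main new step is to repair all these windows by enlarging at most two jumps.

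Section 2 fixes the notation and the measure of cost. Section 3 gives the decomposition, and Section 4 the repair inequality. Section 5 contains the algorithm and its analysis. The lower bounds are in Section 6.

## 2 ON WINDOW FUNCTIONALS AND EFFICIENT RARE-EVENT SIMULATION

Write $\overline F(y)=P(X>y)$ and $Q(u)=\inf\{y:\overline F(y)\le u\}$. The function $Q$ is nonincreasing, and $Q(U)$ has law $F$ when $U$ is uniform on $(0,1)$. A *window* is a nonempty interval of integers in $[1,n]$. For a window $J$, let $\mu_J$ be the law of $X_J=(X_i)_{i\in J}$.

Given $w\ge1$, a function $s$ on $\mathbb R^I$ is *sum-like* if

$$t\le s(x+te_i)-s(x)\le wt\qquad\text{for all }x\in\mathbb R^I,\ i\in I,\ t\ge0.$$

Changing one coordinate at a time gives

$$s(x')-s(x)\ge\sum_i(x_i'-x_i)^+-w\sum_i(x_i-x_i')^+.\tag{2}$$

Fix windows $I_1,\dots,I_m$ (repetitions are allowed), sum-like statistics $s_r$ on $\mathbb R^{I_r}$, and nondecreasing functions $\varphi_r:\mathbb R\to\mathbb R$. For a window $J$ put

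$$G_J(x)=\sum_{r:\,I_r\subset J}\varphi_r\big(s_r(x_{I_r})\big),\qquad G=G_{[1,n]}.$$

Then $p=P(G\ge z)$, and $G$ is a count if $\varphi_r(y)=\mathbf 1\{y>b_r\}$ for all $r$. An *upper set* of $J$ is a set $\{x\in\mathbb R^J:G_J(x)\in H\}$, where $H\subset\mathbb R$ is closed upward.

The law $F$ is fixed and known. We charge one unit for a real arithmetic operation or comparison, for a uniform variate, and for an evaluation of $P(X>y)$, $P(X\ge y)$, $Q$ or $\varphi_r$. The statistics are accessed by *queries*, also of unit cost. A query either evaluates $s_r$ at a point, or solves $s_r=b$ for one coordinate with the others fixed. For an explicit weighted sum, a query takes $O(n)$ operations.

An unbiased estimator with variance at most $p^2$ is strongly efficient, and $O(\varepsilon^{-2})$ replications give relative error $\varepsilon$. What matters is therefore the work in one replication. We call $F$ **tractable** if every count has such an estimator, produced by a single algorithm whose expected cost is bounded by a polynomial in $n$, $m$ and $w$.

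A *factor-two algorithm* is one whose output lies in $[p/2,2p]$ with probability at least $3/4$ on every input. By Chebyshev's inequality, averaging 16 replications of an estimator as above gives one. Our lower bounds apply to all factor-two algorithms, biased or not.

## 3 ON THE DECOMPOSITION OF A PATH AT ITS LARGEST INCREMENT

For $x\in\mathbb R^J$, say that $i$ *outranks* $j$ if $x_i>x_j$, or if $x_i=x_j$ and $i<j$. This is a strict total order on $J$, and we call its first element the *top* of $x$. For $k\in J$, let $J_k^-$ and $J_k^+$ be the parts of $J$ to the left and to the right of $k$.

Suppose that $\xi_J$ and $\eta_J$ are finite measures on $\mathbb R^J$, one pair for each window, such that

$$\eta_J(dx)=\sum_{k\in J}\mathbf 1\{k\text{ is the top of }x\}\;\xi_{J_k^-}(dx_{J_k^-})\,F(dx_k)\,\xi_{J_k^+}(dx_{J_k^+}).\tag{3}$$

Here $\xi_\emptyset$ is the unit mass. The choice $\xi_J=\eta_J=\mu_J$ satisfies (3). In the algorithm, $\xi_J$ will be a sample from $\eta_J$, so we need to know how the errors $\Delta_J=\xi_J-\eta_J$ propagate.

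A *neighbor* of a window $K\subset J$ is an index of $J\setminus K$ adjacent to $K$. We say that $K$ is *enclosed* in $x\in\mathbb R^J$ if each neighbor of $K$ outranks every index of $K$. A family $\mathcal K$ of windows in $J$ is *separated* if any two members have at least one index between them. The empty family is allowed. For a separated family, define the signed measure

$$\Theta_{J,\mathcal K}(dx)=\mathbf 1\{\text{every }K\in\mathcal K\text{ is enclosed in }x\}\prod_{K\in\mathcal K}\Delta_K(dx_K)\prod_{i\in J\setminus\bigcup\mathcal K}F(dx_i).$$

In particular, $\Theta_{J,\emptyset}=\mu_J$ and $\Theta_{J,\{J\}}=\Delta_J$.

**Proposition 1** *With sums running over the separated families in $J$,*

$$\xi_J=\sum_{\mathcal K}\Theta_{J,\mathcal K},\qquad \eta_J=\sum_{\mathcal K\ne\{J\}}\Theta_{J,\mathcal K}.$$

**Proof.** The two identities are equivalent. We argue by induction on $|J|$, and insert the first identity for $J_k^-$ and $J_k^+$ into (3).

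Pairs of separated families in $J_k^-$ and $J_k^+$ correspond bijectively to separated families in $J$ that do not cover $k$. When $k$ is the top of $x$, a window is enclosed within $J_k^\pm$ exactly when it is enclosed within $J$. Hence

$$\eta_J(dx)=\sum_{\mathcal K\neq\{J\}}\mathbf 1\Big\{\text{the top of }x\text{ is not in }\bigcup\mathcal K\Big\}\,\Theta_{J,\mathcal K}(dx).$$

An enclosed window other than $J$ has a neighbor, so it cannot contain the top. The indicator can therefore be dropped. ■

## 4 A REPAIR INEQUALITY FOR POWER-TAILED INCREMENTS

In this section and the next we assume:

i) $EX^-<\infty$.

ii) The right tail is *dominatedly varying*: $\overline F(y)>0$ for all $y$, and $\limsup_{y\to\infty}\overline F(y)/\overline F(2y)<\infty$.

Iterating ii) gives constants $C$ and $\beta$ such that

$$\overline F(y)\le Ct^\beta\,\overline F(ty)\qquad(y,t\ge1).\tag{4}$$

For a regularly varying tail of index $\alpha$, Potter's bounds allow any $\beta>\alpha$ (Bingham, Goldie, and Teugels 1987, Theorem 1.5.6).

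We enlarge a jump by means of the map $T(x)=wn(x^++4EX^-)$. Put $t=wn(1+4EX^-)$ and $D=Ct^\beta/\overline F(1)$. Then $D\ge1$, $D=O((wn)^\beta)$, and

$$P(T(X)>y)\le D\,P(X>y)\qquad\text{for all }y.\tag{5}$$

Indeed, $T(x)\le t\max(x,1)$. For $y\ge t$, the left side of (5) is thus at most $\overline F(y/t)$, and (4) applies. For $y<t$, we have $D\overline F(y)\ge D\overline F(t)\ge1$.

Let $A$ be an upper set of $J$ and let $\mathcal K$ be a separated family in $J$. Given vectors $x_K\in\mathbb R^K$ for $K\in\mathcal K$, let $\widetilde X$ be $X_J$ with each block $X_K$ replaced by $x_K$. Define

$$h_{\mathcal K}\big((x_K)_{K\in\mathcal K}\big)=P\big(\widetilde X\in A,\text{ and every }K\in\mathcal K\text{ is enclosed in }\widetilde X\big),$$

$$\rho_K(x_K)=P\big(G_K(X_K)\ge G_K(x_K)\big).$$

The function $h_{\mathcal K}$ measures how much the blocks $x_K$ help the event, and $\rho_K$ measures how rare they look from the inside. The next result bounds the first by the second, at a fixed price per block.

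**Proposition 2** *Under i) and ii), for all $(x_K)$,*

$$h_{\mathcal K}\big((x_K)\big)\prod_{K\in\mathcal K}\rho_K(x_K)\le(2D^2)^{|\mathcal K|}\,\mu_J(A).$$

**Proof.** Let $\mathcal E$ be the event that defines $h_{\mathcal K}$. Put $d=2nEX^-$ and

$$\mathcal E_K=\Big\{G_K(X_K)\ge G_K(x_K)\Big\}\cap\Big\{\sum_{i\in K}X_i^-\le d\Big\}.$$

Both events in this intersection are increasing in $X_K$. The second has probability at least $1/2$, by Markov's inequality. Increasing events of independent variables are positively correlated (Esary, Proschan, and Walkup 1967), so $P(\mathcal E_K)\ge\rho_K(x_K)/2$. The events $\mathcal E$ and $\mathcal E_K$, $K\in\mathcal K$, depend on disjoint sets of increments and are independent.

Let $B$ be the set of all neighbors of members of $\mathcal K$. It is disjoint from $\bigcup\mathcal K$, and $|B|\le2|\mathcal K|$. Let $X'$ be $X_J$ with $X_k$ replaced by $T(X_k)$ for each $k\in B$. We claim that

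$$G_J(X')\ge G_J(\widetilde X)\qquad\text{on }\ \mathcal E\cap\bigcap_{K}\mathcal E_K.\tag{6}$$

The terms of $G_J$ whose windows lie inside a given $K\in\mathcal K$ add up to $G_K$. By the definition of $\mathcal E_K$, this total does not decrease.

Now take a window $I_r\subset J$ that lies inside no member of $\mathcal K$. If it meets $K\in\mathcal K$, then, being an interval, it contains a neighbor $k$ of $K$. Assign $K$ to one such $k$. Since $K$ is enclosed in $\widetilde X$, we have $x_i\le X_k$ for $i\in K$, and so

$$\sum_{i\in K}(x_i-X_i)^+\le|K|X_k^++d.$$

At most two members of $\mathcal K$ are assigned to the same $k$. Their total contribution to the negative term in (2) is therefore at most $w((n-1)X_k^++2d)$, and this is at most $T(X_k)-X_k$. No coordinate outside $\bigcup\mathcal K$ decreases. By (2), $s_r(X'_{I_r})\ge s_r(\widetilde X_{I_r})$, which proves (6). It follows that

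$$P(X'\in A)\ge h_{\mathcal K}\prod_K\big(\rho_K/2\big).$$

Finally, every one-dimensional section of $A$ is closed upward, and (5) extends to all such sets by taking limits. Undoing the enlargements one coordinate at a time gives $P(X'\in A)\le D^{|B|}\mu_J(A)$. ■

## 5 THE ALGORITHM AND ITS EFFICIENCY ANALYSIS

We treat two cases together.

- **Case A.** $G$ is a count. Put $p_*=0$ and $R=m+1$.
- **Case B.** $G$ is arbitrary and a floor $p_*\in(0,1)$ is given. Put $R=2n+\lceil\log_2(1/p_*)\rceil+2$.

Suppose that the measures on the right of (3) have finitely many atoms. Then $\eta_J$ is a finite sum of *pieces*, one for each $k$ and each pair of atoms. On a piece, all coordinates but $x_k$ are fixed, and $x_k$ ranges over an upper half-line of some probability $\theta$. We parametrize the piece by $x_k=Q(u)$, $0<u<\theta$. It then becomes Lebesgue measure on $(0,\theta)$, multiplied by the weights of the two atoms. Along a piece, $G_J$ is nonincreasing in $u$.

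**Algorithm 1**

Set $M=\lceil320\,n^2RD^4\rceil$. Visit all windows $J$ in order of increasing length. For each one, perform the following steps with fresh random numbers.

**STEP 1.** Form the pieces of $\eta_J$ from (3).

**STEP 2.** Cut the pieces into *cells* and collect the cells into *strata*.

*Case A.* Cut each piece at the points where $G_J$ changes value. These are found by solving $s_r=b_r$ for $x_k$. A stratum consists of all cells with a common value of $G_J$.

*Case B.* Cut each piece at $u=\theta2^{-j}$, $j=1,\dots,R-1$. Label the cell adjacent to $u=0$ with $+\infty$, and every other cell with the value of $G_J$ at its left endpoint. For a cell $c$, let $W(c)$ be the total mass of the cells whose label is at least that of $c$. A stratum consists of all cells with a common value of $\lceil\log_2\max(W(c),p_*)\rceil$.

**STEP 3.** From each stratum of mass $\lambda>0$, draw $M$ iid points from its normalized measure and give each the weight $\lambda/M$. Let $\xi_J$ be the resulting atomic measure.

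After the last window, RETURN $Z=\xi_{[1,n]}(G\ge z)$.

The analysis uses only the following property of STEP 2. Its proof comes after that of the theorem.

**Lemma 1** *There are at most $R$ cells in each piece and at most $R$ strata. A stratum that contains the point $x$ has mass at most*

$$\omega_J(x)=4\,\eta_J\big(G_J\ge G_J(x)\big)+2p_*.$$

*The total masses of $\eta_J$ and $\xi_J$ are at most $4^n$.*

**Theorem 1** *Assume i) and ii). In both cases, Algorithm 1 satisfies*

$$EZ=p,\qquad \operatorname{Var}Z\le\max(p,p_*)^2.$$

*Its cost is $O\big(m\,n^8R^5(wn)^{8\beta}\big)$, up to a logarithmic factor, with an implied constant depending only on $F$ and $\beta$. In particular, $F$ is tractable.*

**Proof.** Each $\xi_J$ has at most $RM$ atoms. The whole run therefore creates at most $n^2\cdot n(RM)^2\cdot R$ cells. Apart from sorting, each needs $O(mn)$ operations. This gives the cost.

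*Unbiasedness.* The measures $\eta_J$ and $\xi_J$ depend only on the random numbers used at windows contained in $J$. Measures attached to disjoint windows are therefore independent. Moreover, $\Delta_J$ has mean zero given the random numbers used at all other windows. Induction in (3) gives $E\eta_J=E\xi_J=\mu_J$.

*Orthogonality.* Fix an upper set $A$ of $J$. By definition,

$$\Theta_{J,\mathcal K}(A)=\int h_{\mathcal K}\prod_{K\in\mathcal K}\Delta_K(dx_K),$$

and $h_{\mathcal K}$ is not random. We claim that $E[\Theta_{J,\mathcal K}(A)\,\Theta_{J,\mathcal K'}(A)]=0$ when $\mathcal K\ne\mathcal K'$.

Let $K_0$ be a longest window that belongs to exactly one of the two families. A member of either family that strictly contained $K_0$ would belong to both. This is impossible, because the members of a family are disjoint. Thus $\Delta_{K_0}$ is the only factor in the product that depends on the random numbers used at $K_0$. Averaging over those numbers proves the claim.

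*The size of one term.* Define the finite measure $\nu_K(dx)=M^{-1}E[\omega_K(x)\,\eta_K(dx)]$. Given $\eta_K$, a stratum of mass $\lambda$ contributes at most $\lambda/M$ times the integral of $f^2$ over the stratum to the variance of $\xi_K(f)$. By Lemma 1,

$$E\,\Delta_K(f)^2\le\nu_K(f^2)\qquad\text{for all bounded measurable }f.$$

The $\Delta_K$, $K\in\mathcal K$, are independent, so we may apply this inequality to one of them at a time. We get

$$E\,\Theta_{J,\mathcal K}(A)^2\le\int h_{\mathcal K}^2\prod_{K\in\mathcal K}\nu_K(dx_K).$$

Put $\bar\rho_K=\max(\rho_K,p_*)$ and $\bar\mu=\max(\mu_J(A),p_*)$. Then

$$h_{\mathcal K}\le\bar\mu\prod_{K\in\mathcal K}\frac{2D^2}{\bar\rho_K}.$$

If every $\rho_K\ge p_*$, this follows from Proposition 2. Otherwise the right side is at least one. Consequently,

$$E\,\Theta_{J,\mathcal K}(A)^2\le\bar\mu^2\prod_{K\in\mathcal K}4D^4\,\nu_K(\bar\rho_K^{-2}).\tag{7}$$

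*Induction.* We show, by induction on the length of $J$, that

$$\nu_J(\bar\rho_J^{-2})\le40R/M.\tag{8}$$

Assume (8) for all windows strictly contained in $J$. Then each factor in (7) is at most $1/(2n^2)$ when $\mathcal K\neq\{J\}$. There are at most $n^2$ windows. Proposition 1 and orthogonality therefore give, for every upper set $A$ of $J$,

$$\operatorname{Var}\eta_J(A)\le\bar\mu^2\Big[\Big(1+\frac1{2n^2}\Big)^{n^2}-1\Big]\le\bar\mu^2.\tag{9}$$

For $j\ge0$, put

$$A_j=\{\rho_J\le2^{-j}\},\qquad C_j=\{2^{-j-1}<\bar\rho_J\le2^{-j}\}.$$

Each $A_j$ is an upper set with $\mu_J(A_j)\le2^{-j}$. In particular, $\{\bar\rho_J=0\}$ is null for $\mu_J$, and hence for $\nu_J$.

At most $R$ of the sets $C_j$ are nonempty. In Case A, this is because $\rho_J$ takes at most $m+1$ values. In Case B, it is because a nonempty $C_j$ has $p_*\le2^{-j}$.

Let $C_j$ be nonempty. Then $C_j\subset A_j$, and $\omega_J\le4\eta_J(A_j)+2p_*$ on $C_j$. By (9), $E\,\eta_J(A_j)^2\le2\cdot4^{-j}$. Therefore

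$$\int_{C_j}\bar\rho_J^{-2}\,d\nu_J\le\frac{4^{j+1}}M\,E\big[4\eta_J(A_j)^2+2p_*\,\eta_J(A_j)\big]\le\frac{40}M.$$

Summing over $j$ proves (8).

Now (8) holds for every window, so the calculation in (9) applies to $\xi_J$ as well, with the family $\{J\}$ included. Take $J=[1,n]$ and $A=\{G\ge z\}$. ■

**Proof of Lemma 1.** STEP 3 preserves total mass. By (3) and the recursion for the Catalan numbers, the mass of $\eta_J$ is at most the $|J|$-th Catalan number, which is at most $4^n$. In Case A the other assertions are immediate.

In Case B, the cells adjacent to $u=0$ have total mass at most $2^{1-R}4^n\le p_*$. Fix a real number $g$, and consider the cells of one piece whose label is at least $g$. Either they consist of the cell adjacent to $0$ alone, or they fill an interval $(0,2u_0)$ with $G_J\ge g$ on $(0,u_0]$. Hence all cells with label at least $g$ have total mass at most $2\eta_J(G_J\ge g)+p_*$.

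If $x$ lies in the cell $c$, the label of $c$ is at least $G_J(x)$. Thus

$$\max(W(c),p_*)\le\omega_J(x)/2.$$

Let $j$ be the index of the stratum of $c$, and let $c_0$ be a cell of that stratum with the smallest label. The mass of the stratum is at most $W(c_0)\le2^j<2\max(W(c),p_*)$, as required. Finally, $\log_2p_*\le j\le2n$, so there are at most $R$ strata. ■

**Remark 1 (the zero-variance law).** Let $p>0$ and $p\ge p_*$. Average $N$ independent copies of $\xi_{[1,n]}$ to obtain $\bar\xi$. Select an atom in $A=\{G\ge z\}$ with probability proportional to its weight, and report failure if there is none. For $B\subset A$, put $V=\bar\xi(B)/\bar\xi(A)$, with $0/0=0$. Then

$$\big|EV-P(B\mid A)\big|=\big|E[V(1-\bar\xi(A)/p)]\big|\le N^{-1/2}.$$

The selected path is thus within $N^{-1/2}$, in total variation, of the conditional law given the rare event.

**Remark 2 (bit complexity).** Take $P(X\ge j)=j^{-3}$ for $j=1,2,\dots$, and a count of ordinary sums with rational thresholds. Then Algorithm 1 runs in exact rational arithmetic, in expected time polynomial in the length of the input. Each new coordinate exceeds the largest threshold or earlier coordinate by at most a factor with a power tail, so the coordinates have polynomial length. All weights in $\xi_J$ are integer multiples of $(Md_0)^{-|J|}$, where $d_0$ is the product of the denominators of the tail probabilities evaluated during the run.

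**Remark 3 (windows are needed).** Theorem 1 does not extend to arbitrary index sets, unless NP is contained in BPP. Let $\overline F(y)=y^{-3}$ for $y\ge1$, and take a graph on $n$ vertices with vertex cover number $\tau$. For $b\ge2$, the probability that $X_u+X_v>b$ on every edge lies between $b^{-3\tau}$ and $2^n(b/2)^{-3\tau}$. With $b=2^{4n}$, a factor-two approximation determines $\tau$.

## 6 LOWER BOUNDS AND THE ROLE OF THE TAIL

The first two lower bounds rest on a standard device of information-based complexity, that of hiding a bump in one of many disjoint balls. The tail of $F$ decides whether such a bump can carry the rare event.

Split the first $2N\ell$ increments into $2N$ consecutive blocks of length $\ell$. Let $Y_i$ be the sum over block $i$, minus a constant that does not depend on $i$. For $a>0$, write $q=P(Y_1>a)$.

**Proposition 3** *Let $N\ge11$ and $n\ge2N\ell$. Suppose that $0<q\le1/8$, that $P(Y_1\ge-a/40)\ge1/2$, and that*

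$$P\Big(Y_1,\dots,Y_N>a,\ \sum_{i=1}^{2N}Y_i>\tfrac{21}{20}Na\Big)\le2^{-5N}q^N.\tag{10}$$

*Then every factor-two algorithm makes at least $e^{N/8}/2$ queries, in expectation, on some count with $m=3N$ and $w=3$.*

**Proof.** A greedy choice and Hoeffding's inequality give a set $\mathcal C\subset\{0,1\}^N$ of at least $e^{N/8}$ words at mutual Hamming distance at least $N/4$. For $\sigma\in\mathcal C$, define $y^\sigma\in\{0,a\}^{2N}$ by $y^\sigma_{2v}=a\sigma_v$ and $y^\sigma_{2v-1}=a(1-\sigma_v)$. Put

$$s_\circ=2\sum_iY_i,\qquad s_\sigma=s_\circ+\big(Na/5-\|Y-y^\sigma\|_1\big)^+.$$

These statistics are sum-like with $w=3$. For $s=s_\circ$ or $s=s_\sigma$, consider the count

$$G=\sum_{i=1}^{2N}\mathbf 1\{Y_i>a\}+N\,\mathbf 1\{s>\tfrac{21}{10}Na\},\qquad z=2N.$$

Call the corresponding probabilities $p_\circ$ and $p_\sigma$.

The event requires either that all $Y_i$ exceed $a$, or that at least $N$ of them do and $s>\frac{21}{10}Na$. By (10) and a union bound,

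$$p_\circ\le q^{2N}+4^N2^{-5N}q^N\le2\cdot8^{-N}q^N.$$

Suppose next that $Y_i>a$ on the support of $y^\sigma$ and $Y_i\ge-a/40$ elsewhere. By monotonicity,

$$s_\sigma\ge Na\big(2-\tfrac2{40}+\tfrac15-\tfrac1{40}\big)>\tfrac{21}{10}Na.$$

Hence $p_\sigma\ge2^{-N}q^N>4p_\circ$.

The statistics $s_\sigma$ and $s_\circ$ agree outside the $\ell_1$ ball $B_\sigma$ of radius $Na/5$ around $y^\sigma$. A query concerns a point or an axis-parallel line in the space of $Y$. After one coordinate is deleted, the centers are still at mutual distance at least $Na/2-a>2Na/5$. So a query meets at most one ball.

Run the algorithm on $s_\circ$ and on $s_\sigma$ with the same random numbers. The outputs must differ with probability at least $1/2$. They can differ only if the run on $s_\circ$ makes a query that meets $B_\sigma$. Summing over $\sigma$ gives the result. ■

From now on, put $\gamma=1/(5N)$ and $\delta=2^{-10N}$. The next lemma says that increments can be pinned whenever ii) fails.

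**Lemma 2** *Let $F$ be nondegenerate with $E(X^-)^2<\infty$, and suppose that ii) fails. For every $N$ there are a block length $\ell=O(N^3)$, a centering constant, and $a>0$ such that $q>0$ and*

$$P(Y_1\ge-\gamma a)\ge\tfrac12,\qquad P(Y_1>\gamma a)\le\delta,\qquad P\big(Y_1>(1+\gamma)a\big)\le\delta q.\tag{11}$$

**Proof.** If $X$ is unbounded above, take $Y_i=X_i$. The first two inequalities hold for all large $a$. If the third failed for all large $a$, then $5N$ iterations would give $\overline F(2a)\ge\delta^{5N}\overline F(a)$ for large $a$, since $(1+\gamma)^{5N}\ge2$. This is ii), a contradiction.

If $X$ has a finite upper endpoint $x^*$, put $V=x^*-X\ge0$, so that $EV>0$ and $EV^2<\infty$. Center the block sums at their mean and take $a=\ell EV/(1+\gamma)$. Then $q>0$ and $P(Y_1>(1+\gamma)a)=0$.

The inequality $e^{-u}\le1-u+u^2/2$, for $u\ge0$, gives $Ee^{\theta Y_1}\le\exp(\ell\theta^2EV^2/2)$ for $\theta\ge0$. Since $\gamma a\ge\gamma\ell EV/2$, the Chernoff and Chebyshev inequalities give

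$$P(Y_1>\gamma a)\le\exp\Big(-\frac{\gamma^2\ell(EV)^2}{8EV^2}\Big),\qquad P(Y_1<-\gamma a)\le\frac{4EV^2}{\gamma^2\ell(EV)^2}.$$

It suffices to take $\ell$ to be a large multiple of $N^3$. ■

Under (11), a union bound shows that for every $\mathcal J\subset[1,2N]$ with $N$ elements,

$$P\big(Y_i>a\text{ for all }i\in\mathcal J,\ \text{ and }\ Y_i>a\mathbf 1\{i\in\mathcal J\}+\gamma a\text{ for some }i\big)\le2N\delta q^N.\tag{12}$$

We can now state the dichotomy.

**Theorem 2** *Let $F$ be nondegenerate with $E(X^-)^2<\infty$. Then $F$ is tractable if and only if its right tail is dominatedly varying. If it is not, there is $c>0$ such that, for all large $n$, every factor-two algorithm makes at least $\exp(cn^{1/4})$ queries, in expectation, on some count with $m\le2n$ and $w=3$.*

**Proof.** Sufficiency is Theorem 1. If ii) fails, apply Lemma 2 with $N$ a small multiple of $n^{1/4}$, so that $2N\ell\le n$. For $N\ge11$ we have $q\le\delta\le1/8$, $\gamma\le1/40$ and $2N\gamma a<Na/20$. The event in (10) is thus contained in the event in (12) with $\mathcal J=[1,N]$. Since $2N\delta\le2^{-5N}$, Proposition 3 applies. ■

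Within the tractable class, the degree of the polynomial must depend on the tail. To show this we use the Gaussian-plus-one-jump formula on which the sampler of Blanchet and Liu (2006) is based. Assume that

$$EX=0,\quad EX^2=1,\quad E|X|^{2+\varepsilon}<\infty\text{ for some }\varepsilon>0,\quad \overline F\text{ is regularly varying of index }-\alpha<-2.\tag{13}$$

Let $\overline\Phi$ be the standard normal tail. Then, by Nagaev (1979, Theorem 1.9), as $n\to\infty$,

$$P(S_n>b)=(1+o(1))\big[\overline\Phi(b/\sqrt n)+n\overline F(b)\big]\qquad\text{uniformly in }b\ge\sqrt n.\tag{14}$$

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Under (13), for all large $n$, every factor-two algorithm makes at least $n^{c(\alpha-2)}$ queries, in expectation, on some count with $m\le2n$ and $w=3$.*

**Proof.** Take uncentered block sums, and put

$$t=120,\qquad N=\Big\lfloor\frac{(\alpha-2)\log n}{3t^2}\Big\rfloor,\qquad \ell=\Big\lfloor\frac n{2N}\Big\rfloor,\qquad a=t\sqrt\ell.$$

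By the central limit theorem, for large $n$ we have $e^{-0.51t^2}\le q\le1/8$ and $P(Y_1\ge-a/40)\ge1/2$. Since $N\ell\sim n/2$, regular variation gives

$$2N\ell\,\overline F(\sqrt{N\ell})\le n^{-(\alpha-2)/3}\le e^{-t^2N}.$$

The left side of (10) is at most

$$P\big(S_{N\ell}>\tfrac{41}{40}Na\big)+q^NP\big(S_{N\ell}>\tfrac1{40}Na\big).$$

By (14) and the bound $2\overline\Phi(y)\le e^{-y^2/2}$, this is at most

$$e^{-0.525t^2N}+e^{-t^2N}+q^N\big(e^{-4.5N}+e^{-t^2N}\big)\le4e^{-4.5N}q^N\le2^{-5N}q^N.$$

Proposition 3 now gives $e^{N/8}/2$ queries, which has the stated form. ■

Theorems 2 and 3 use nonlinear statistics that are accessed by queries. Our last result shows that, for the common laws outside ii), the difficulty is already present for explicit sums. Put $\Lambda=-\log\overline F$. Suppose that $\Lambda$ is finite everywhere and that, for some $c\in(0,1)$,

$$\Lambda(y)^c\le\Lambda(2y)-\Lambda(y)\le\Lambda(y)/c\qquad\text{for all large }y.\tag{15}$$

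The normal, exponential, gamma, Weibull and lognormal laws satisfy (15).

**Theorem 4** *Assume (15), and consider counts of ordinary sums with rational thresholds. Suppose that they admit a factor-two algorithm, on a probabilistic Turing machine, whose expected time is polynomial in the input length and in $\log(1/p)$. Then NP is contained in BPP.*

**Proof.** We decide whether a graph with vertices $1,\dots,N$ and edge set $\mathcal G$ has an independent set of size $t$. This problem is NP-complete (Karp 1972). We may take $N$ large. By truncating runs and taking medians, we may assume that all of polynomially many calls to the algorithm succeed. Throughout, $Y_i=X_i$.

*Choosing the scale.* For $a=(1+\gamma)^j$, $j=0,1,\dots$, use the algorithm to estimate $\overline F(\gamma a)$, $\overline F(a)$ and $\overline F((1+\gamma)a)$. Stop when the first estimate is at most $\delta/2$ and the ratio of the third to the second is at most $\delta/4$. The last two inequalities in (11) then hold. So does the first, because $\overline F(\gamma a)\le\delta$ forces $\gamma a$ to be large.

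To bound the time, let $L=(100N^2)^{1/c}$, and let $y$ be the first grid point with $\Lambda(\gamma y)\ge L$. By the lower bound in (15), its index is polynomial in $N$, and $\Lambda(2y)-\Lambda(y)\ge100N^2$. One of the next $5N$ grid steps therefore raises $\Lambda$ by at least $20N$, and the search stops there at the latest. All arguments used are at most $3y$. Since $\Lambda(\gamma y/(1+\gamma))<L$, the upper bound in (15) gives $\Lambda(3y)\le(1+1/c)^{O(\log N)}L$. Hence the search takes polynomial time, and $\log(1/q)$ is polynomial in $N$.

*The count.* Let $n=2N$, $\kappa=N+2|\mathcal G|+1$ and $z=2N\kappa+|\mathcal G|+t$. Put

$$\begin{aligned}G={}&\kappa\sum_{i=1}^{2N}\mathbf 1\{X_i>a\}+\kappa\sum_{v=1}^N\mathbf 1\{X_{2v-1}+X_{2v}>a/2\}+\sum_{v=1}^N\mathbf 1\{X_{2v}>a\}\\&+\sum_{uv\in\mathcal G,\,u<v}\Big[\mathbf 1\{X_{2u-1}>a\}+\mathbf 1\big\{X_{2u}+\dots+X_{2v-1}>(v-u+\tfrac12)a\big\}\Big].\end{aligned}$$

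The terms without the factor $\kappa$ add up to less than $\kappa$. So $G\ge z$ requires at least $N$ increments above $a$.

For $\mathcal J\subset[1,2N]$ with $N$ elements, let $g(\mathcal J)$ be the value of $G$ when the increments equal $(1+\gamma)a$ on $\mathcal J$ and $0$ elsewhere. Since $2N\gamma<1/2$, we have the following two facts.

- If $X_i\le a\mathbf 1\{i\in\mathcal J\}+\gamma a$ for all $i$, then $G\le g(\mathcal J)$.
- If $X_i>a$ on $\mathcal J$ and $X_i\ge-\gamma a$ elsewhere, then $G\ge g(\mathcal J)$.

If $\mathcal J$ misses one of the pairs $\{2v-1,2v\}$, then $g(\mathcal J)<z$. Otherwise it meets each pair exactly once. Put $\sigma_v=\mathbf 1\{2v\in\mathcal J\}$. The window $[2u,2v-1]$ contains $v-u+\sigma_u-\sigma_v$ elements of $\mathcal J$. The edge $uv$ therefore contributes $(1-\sigma_u)+\sigma_u(1-\sigma_v)=1-\sigma_u\sigma_v$, and

$$g(\mathcal J)=2N\kappa+|\mathcal G|+\sum_v\sigma_v-\sum_{uv\in\mathcal G}\sigma_u\sigma_v.$$

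The maximum over $\sigma$ of $\sum_v\sigma_v-\sum_{uv}\sigma_u\sigma_v$ is the independence number, as one sees by deleting one endpoint from each edge inside the support of $\sigma$.

*The gap.* If an independent set of size $t$ exists, the second fact and (11) give $p\ge2^{-N}q^N$. If none exists, the first fact and (12) give

$$p\le4^N\cdot2N\delta q^N\le2^{-7N}q^N.$$

Run the algorithm with a polynomial time limit that suffices in the first case, and read a timeout as the output $0$. Let $\hat p$ be the result, and let $\hat q$ be the estimate of $q$ found above. Then $\hat p>2^{-4N}\hat q^N$ exactly when the independent set exists. ■
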